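# IDENTIFIABILITY OF THE FUNCTION-ON-FUNCTION ADDITIVE MODEL WITH UNOBSERVED PREDICTOR CURVES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how much of a nonlinear function-on-function additive model is determined by the distribution of the response curve alone. The predictor curves take values in $[0,1]$ and have an unknown distribution with full support. The noise is Gaussian with unknown covariance, or has a known distribution. Within an open and dense class of $C^3$ models, the response distribution determines the number of predictor curves and the nonlinear functions, up to an unavoidable relabelling of the predictors' time and value axes. For every number of predictors, this class contains models whose signal has only six Karhunen-Loève components. For real-analytic models with one predictor, such identification holds within a nonempty open set when there are three or more components, and within none when there are two. For generic models, we also estimate the regression operator consistently from unpaired samples, over a compact class of regular models and up to the symmetries of the predictor distribution.

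*Key words and phrases:* Additive model, Aumann integral, function-on-function regression, identifiability, signal compression, unlinked regression.

## 1. Introduction

Continuously additive models were proposed for scalar responses by Müller, Wu and Yao (2013) and McLean et al. (2014), and for functional responses by Scheipl, Staicu and Greven (2015) and Kim et al. (2018). Optimal prediction rates were obtained by Wang and Ruppert (2015) and Reimherr, Sriperumbudur and Taoufik (2018). Qi and Luo (2019) studied the version with several predictor curves,

$$Y(t)=\mu(t)+\sum_{j=1}^p\int_{\mathcal I_j}F_j(X_j(s),s,t)\,ds+\varepsilon(t),\qquad a\le t\le b. \tag{1.1}$$

Their method rests on the decomposition induced by signal compression (DISC), $\sum_kG_k(x,s)\phi_k(t)$, in which the $\phi_k$ come from the Karhunen-Loève expansion of the signal, the centred sum of integrals in (1.1).

The functions $\phi_k$ depend only on the marginal distribution of the signal. We ask whether that distribution also determines the functions $G_k$, so that the model is identified without observing a predictor curve. This seems unlikely when the signal has $K<\infty$ components, because $p$ entire curves have then been compressed into $K$ numbers. We show that it is nevertheless possible.

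Identifiability in function-on-function regression has been studied for observed predictors (Scheipl and Greven (2016); Qi and Luo (2019)). Three other lines of work are closer to our question.

- In unlinked regression, predictors and responses are sampled separately. Nonparametric identification uses monotonicity (Rigollet and Weed (2019); Balabdaoui, Doss and Durot (2021)) or cyclical monotonicity (Slawski and Sen (2022)).
- Lachapelle et al. (2023) identify finite additive models with latent inputs. They allow very general supports, but need an injective model and at least $2d$ outputs for $d$ scalar inputs. Product supports have been used for identification by, among others, Wang and Jordan (2021).
- A zonoid, which is an integral of line segments, determines its even generating measure (Schneider (2014, Sec. 3.5)). This classical result corresponds to a model that is linear in $x$.

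We treat a continuum of dependent latent inputs with a fixed number of outputs, and assume no monotonicity. The response distribution determines a convex body, the integral over $s$ of the curves $x\mapsto F_j(x,s,\cdot)$, and the problem is to undo this integration. Under our conditions the body has a vertex. The cone at the vertex determines the directions of the vectors $F_j(x,s,\cdot)-F_j(0,s,\cdot)$. A singularity of order $3/2$ in the support function then determines their lengths and which of them belong to the same time $s$.

Section 2 treats one predictor, and Section 3 treats several. Section 4 applies the results to unpaired samples, and Section 5 is a discussion. All proofs are in the supplementary materials that follow it.

## 2. Identification with One Functional Predictor

Let $\mathcal H=L^2[a,b]$, $\mathcal I=[0,1]$ and $D=[0,1]\times\mathcal I$. We write $F(x,s)$ for $F(x,s,\cdot)\in\mathcal H$. A *surface* is a $C^3$ map $F:D\to\mathcal H$ with $F(0,s)=0$; the last requirement only changes the intercept. The surfaces form a Banach space $\mathcal S$ under the $C^3$ norm.

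Let $\mathcal X$ be the set of measurable curves $\xi:\mathcal I\to[0,1]$ with the $L^1$ distance. The model is

$$Y=\mu+R_FX+\varepsilon,\qquad R_F\xi=\int_{\mathcal I}F(\xi(s),s)\,ds. \tag{2.1}$$

We assume the following throughout.

**Condition 1.** *The distribution of $X$ has support $\mathcal X$, and $\varepsilon$ is independent of $X$. When two models are compared, their noise functions are both centred Gaussian, or else have the same distribution.*

For example, let $\Phi$ be the standard normal distribution function. Then $X=\Phi(Z)$ has full support whenever $Z$ is Gaussian with an injective covariance operator, as are the processes simulated by Qi and Luo (2019). Under Condition 1, the number of components of the signal equals the dimension of the span of the values of $F$ (Section S1).

### 2.1. What the response distribution determines

One ambiguity cannot be removed. A *relabelling* is a $C^1$ diffeomorphism of the form $(x,s)\mapsto(\psi(x,s),\tau(s))$ from the domain of $F$ onto that of $\widetilde F$. We say that $F$ and $\widetilde F$ *differ by a relabelling* if

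$$F(x,s)=|\tau'(s)|\left\{\widetilde F(\psi(x,s),\tau(s))-\widetilde F(\psi(0,s),\tau(s))\right\}. \tag{2.2}$$

A relabelling acts on curves by $(T\xi)(\tau(s))=\psi(\xi(s),s)$, and (2.2) makes $R_{\widetilde F}T-R_F$ constant. Thus it only changes the clock and the measurement scale of the unobserved predictor.

Define

$$h_F(u)=\int_{\mathcal I}\max_{0\le x\le1}\langle u,F(x,s)\rangle\,ds,\qquad u\in\mathcal H. \tag{2.3}$$

We call $F$ and $\widetilde F$ *equivalent* if $h_{\widetilde F}-h_F$ is linear.

**Theorem 1.** *(a) If two models give the same distribution of $Y$, then $\mu+R_FX$ and $\widetilde\mu+R_{\widetilde F}\widetilde X$ have the same distribution, and $F$ and $\widetilde F$ are equivalent.*

*(b) If $F$ and $\widetilde F$ are equivalent and have finitely many components, then they give the same distribution of $Y$ for suitable intercepts and suitable predictors with full support.*

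The question is therefore whether equivalent surfaces must differ by a relabelling.

### 2.2. Generic identifiability

Write $F(x,s)=x\,g(x,s)$. The *slope* $g$ is a $C^2$ map on $D$. The *reflection* of $F$ is the surface $F(1-x,s)-F(1,s)$.

**Condition 2.** *For $F$ and for its reflection, the slope $g$ never vanishes, and $g/\|g\|$ is one-to-one with a derivative of rank two.*

We call $u\in\mathcal H$ a *peak at* $z\in D$ if $\langle u,g\rangle$ and its gradient vanish at $z$, its Hessian at $z$ is negative definite, and it is negative on the rest of $D$.

**Condition 3.** *At every $z\in D$ there is a peak, and the vectors $g,g_x,g_s,g_{xx},g_{xs},g_{ss}$ are linearly independent.*

Condition 2 is a regularity condition that excludes redundant descriptions of a model. Condition 3 says that each pair $(x,s)$ can be singled out by a linear functional of the response. Some such condition is needed, since (2.3) ignores any part of the curve $F(\cdot,s)$ that lies in the interior of its convex hull. Let $\mathcal G$ be the set of surfaces satisfying both conditions.

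**Theorem 2.** *(a) If $F$ satisfies Condition 3, $\widetilde F$ satisfies Condition 2, and they are equivalent, then they differ by a relabelling.*

*(b) The set $\mathcal G$ is open and dense in $\mathcal S$, and contains surfaces with six components.*

*(c) If $F\in\mathcal G$, then the truncated DISC $\sum_{k\le K}G_k\phi_k$, where $G_k=\langle F,\phi_k\rangle/\|\phi_k\|^2$, belongs to $\mathcal G$ for all large $K$.*

By Theorems 1 and 2, a surface in $\mathcal G$ is determined within $\mathcal G$, up to relabelling, by the distribution of $Y$. The distribution of finitely many scores $\langle Y,\phi_k\rangle$ determines the corresponding $G_k$ in the same sense. In a parametric family, almost no ambiguity need remain.

**Corollary 1.** *Let $F$ and $\widetilde F$ be cubic polynomials in $(x,s)$, each with six components. If they give the same distribution of $Y$, then they differ at most by the reflections $x\mapsto1-x$ and $s\mapsto1-s$.*

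### 2.3. The number of components

With one component, the equivalence class of $F$ records only a direction in $\mathcal H$ and the length of an interval. The next theorem shows exactly how many components are needed for local identifiability of analytic surfaces. Let $\mathcal S_K$ consist of the surfaces with values in a fixed $K$-dimensional subspace of $\mathcal H$.

**Theorem 3.** *(a) For each $K\ge3$, there is a nonempty open subset of $\mathcal S_K$ in which any two equivalent real-analytic surfaces differ by a relabelling. For $K=3$, one can take a neighbourhood of $(x+s/10-t)^3-(s/10-t)^3$.*

*(b) Every nonempty open subset of $\mathcal S_2$ contains two equivalent polynomial surfaces that do not differ by a relabelling.*

Part (a) compares only nearby analytic surfaces. Theorem 2(a) needs more components, but allows every competitor that satisfies Condition 2.

## 3. Identification with Multiple Functional Predictors

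Take $\mathcal I_1,\ldots,\mathcal I_p$ to be disjoint compact intervals with union $\mathcal I$, and set $X=X_j$ and $F=F_j$ on $\mathcal I_j$. Then (1.1) becomes (2.1), and $D$ is a union of $p$ rectangles. The definitions of Section 2 carry over. A reflection may now be applied to any subset of the intervals, and Condition 2 is required for all $2^p$ choices. A relabelling may permute the predictors.

**Theorem 4.** *Theorems 1 and 2 hold for any number $p$ of predictors, and the competing model may have any number $\widetilde p$. Under the assumptions of Theorem 2(a), $\widetilde p=p$.*

Thus, within $\mathcal G$, the response distribution determines how many predictor curves there are, and six components can suffice whatever their number. Condition 2 cannot simply be dropped: two predictors with nonlinear functions $F/2$ and $F/2$ are equivalent to one with nonlinear function $F$.

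## 4. Application to Unpaired Samples

Suppose that we have an i.i.d. sample of predictors and an i.i.d. sample of responses, with no pairing between them. Let $\widehat P$ and $\widehat Q$ be their empirical distributions.

Let $\mathcal M$ be a set of triples $(\mu,F,\nu)$, where $\nu$ is the noise distribution. We assume that $\mathcal M$ contains the true triple and is compact for the product of the norm, uniform and weak topologies. We also assume that its surfaces satisfy Condition 2, and that its noise distributions are all centred Gaussian or all equal. Let $(\widehat\mu,\widehat F,\widehat\nu)$ minimize, over $\mathcal M$, the bounded Lipschitz distance between $\widehat Q$ and the distribution of (2.1) with $X\sim\widehat P$.

Write $\mathcal G_1$ for the set of $F\in\mathcal G$ for which $R_F$ is one-to-one. Write $\mathcal T$ for the group of relabellings that preserve the distribution of $X$.

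**Theorem 5.** *(a) The set $\mathcal G_1$ contains a dense $G_\delta$ subset of $\mathcal S$. It also contains $F(x,s,t)=x\exp(xt+se^{t^2})$.*

*(b) If the true surface is in $\mathcal G_1$ then, almost surely as both sample sizes tend to infinity,*

$$\inf_{T\in\mathcal T}\ \sup_{\xi\in\mathcal X}\left\|\widehat\mu+R_{\widehat F}T\xi-\mu-R_F\xi\right\|\to0.$$

*(c) Let $X_j=\Phi(Z_j)$, where the $Z_j$ are centred stationary Gaussian processes with continuous paths, unit variance and a common strictly decreasing correlation function. Then $\mathcal T$ has at most $4^pp!$ elements.*

If $\mathcal T$ is trivial, the regression operator itself is estimated consistently. For one predictor as in (c), pairing is needed only to choose among four candidates.

## 5. Discussion

For bounded predictors with full support, the additive structure is rigid enough to determine both factors of the DISC of a generic model from the responses, up to relabelling. The information we use lies near the boundary of the support of the signal. We therefore expect estimation to be slow, and we claim no rate.

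Two questions remain open. We do not know the least number of components for which the global conclusion of Theorem 2(a) holds on an open set; apart from the degenerate case of one component, it lies between three and six. We also do not know whether knowing the distribution of a transformed Gaussian predictor reduces the relabellings to $\mathcal T$ when there are finitely many components.

## Supplementary Materials

Except for Corollary 1 and Theorem 3, the proofs are written for general $p$ and $\widetilde p$. They therefore also prove Theorem 4.

### S1. Proof of Theorem 1

(a) The variable $R_FX$ is bounded. For Gaussian noise, it follows that

$$\log \mathrm E\exp(\theta\langle u,Y\rangle)=\tfrac12\theta^2\,\mathrm{Var}\langle u,\varepsilon\rangle+O(\theta),\qquad\theta\to\infty.$$

So the two noise distributions agree in either case of Condition 1. The characteristic function of $\langle u,\varepsilon\rangle$ does not vanish near zero. Hence the bounded variables $\langle u,\mu+R_FX\rangle$ and $\langle u,\widetilde\mu+R_{\widetilde F}\widetilde X\rangle$ have the same moments, and thus the same distribution, for every $u$.

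The map $R_F$ is continuous, $X$ has full support, and the smallest maximizer in (2.3) is measurable in $s$. Therefore

$$\operatorname{ess\,sup}\langle u,R_FX\rangle=\sup_{\xi\in\mathcal X}\langle u,R_F\xi\rangle=h_F(u),$$

and $h_{\widetilde F}(u)-h_F(u)=\langle u,\mu-\widetilde\mu\rangle$.

The same display shows that $\mathrm{Var}\langle u,R_FX\rangle=0$ if and only if $h_F(u)+h_F(-u)=0$, that is, if and only if $\langle u,F\rangle\equiv0$. So the $\phi_k$ and the values of $F$ have the same closed span.

(b) In finite dimensions, the set of integrals of measurable selections of a bounded, closed-valued correspondence on an interval is compact and convex (Aumann (1965)). Thus $R_F\mathcal X$ and $R_{\widetilde F}\widetilde{\mathcal X}$ are compact convex sets with support functions $h_F$ and $h_{\widetilde F}$. They are translates, and we choose the intercepts to make them coincide.

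Take a dense sequence of curves in each model. Pair each of these curves with a curve of the other model that has the same mean response. Any distribution giving positive mass to each of these countably many pairs has the required marginals. ∎

### S2. Proof of Theorem 2(a)

**Lemma 1.** *Let $u$ be a peak at $z$. Suppose that $f$ is sufficiently close to $\langle u,g\rangle$ in $C^2(D)$, and vanishes with its gradient at a point $z'\in D$ sufficiently close to $z$. Then $f$ has a negative definite Hessian at $z'$ and is negative on $D\setminus\{z'\}$.*

*Proof.* The Hessian of $f$ is negative definite on a fixed convex neighbourhood of $z$ in $D$. Outside that neighbourhood, $f$ is negative by compactness. ∎

Let $-w_0$ be the sum of peaks at two different points, so that $\langle w_0,g\rangle>0$ on $D$. Put

$$\omega=\frac{g}{\langle w_0,g\rangle},\qquad\lambda=x\langle w_0,g\rangle,\qquad\text{so that}\quad F=\lambda\omega,\quad\langle w_0,\omega\rangle=1.$$

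By Condition 3, $\omega$ is one-to-one and its derivative has rank two. Let $h_s$ and $\widetilde h_v$ denote the integrands in (2.3) for $F$ and $\widetilde F$. They are nonnegative, subadditive in $u$, and continuous in $s$ and $v$.

*Step 1: matching the vertices.* The set

$$N=\{u:h_F(u)=0\}=\{u:\langle u,g\rangle\le0\text{ on }D\}$$

is a convex cone with $-w_0$ in its interior. By equivalence, $h_{\widetilde F}$ is additive on $N$. Subadditivity and continuity then force every $\widetilde h_v$ to be additive on $N$.

Let $x_v$ maximize $\langle-w_0,\widetilde F(\cdot,v)\rangle$. For $u\in N$ and small $\eta>0$, both terms of $-w_0=\eta u+(-w_0-\eta u)$ lie in $N$. By additivity, $x_v$ also maximizes $\langle u,\widetilde F(\cdot,v)\rangle$.

Since $N$ has interior points, $0<x_v<1$ would imply $\widetilde F_x(x_v,v)=0$. Similarly, if both endpoints were maximizers, then $\widetilde F(1,v)=\widetilde F(0,v)$. Condition 2 excludes both possibilities, because $\widetilde F_x=\widetilde g+x\widetilde g_x$ and $\widetilde g,\widetilde g_x$ are linearly independent. So $x_v$ is unique and belongs to $\{0,1\}$. It is therefore constant on each interval.

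After a reflection of $\widetilde F$, we may assume $x_v=0$ for all $v$. Then $h_{\widetilde F}=0$ on $N$, so the linear function $h_{\widetilde F}-h_F$ is zero. Also $\langle u,\widetilde g\rangle\le0$ for all $u\in N$. Since $\widetilde g\ne0$ and $-w_0$ is interior to $N$, this gives $\langle w_0,\widetilde g\rangle>0$. Define $\widetilde\omega$ and $\widetilde\lambda$ as above, using the same $w_0$. By Condition 2, $\widetilde\omega$ is a $C^2$ embedding of the domain $\widetilde D$.

*Step 2: matching the directions.* We have $h_F(u-\alpha w_0)=0$ if and only if $\max_D\langle u,\omega\rangle\le\alpha$, and likewise for $\widetilde F$. Hence

$$\varrho(u):=\max_D\langle u,\omega\rangle=\max_{\widetilde D}\langle u,\widetilde\omega\rangle,\qquad u\in\mathcal H.$$

Let $u$ be a peak at $z$, and let $\widetilde z$ maximize $\langle u,\widetilde\omega\rangle$. As $z$ is the unique maximizer of $\langle u,\omega\rangle$, for every $w\in\mathcal H$,

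$$\eta\langle w,\widetilde\omega(\widetilde z)\rangle\le\varrho(u+\eta w)=\eta\langle w,\omega(z)\rangle+o(\eta),\qquad\eta\downarrow0.$$

Thus $\widetilde\omega(\widetilde z)=\omega(z)$. Consequently $\Theta=\widetilde\omega^{-1}\circ\omega:D\to\widetilde D$ is well defined, continuous and one-to-one, and $\langle u,\widetilde\omega\rangle$ is negative except at $\Theta(z)$.

Near any point, choose a linear map $L:\mathcal H\to\mathbb R^2$ for which $L\widetilde\omega$ has an invertible derivative. Locally $\Theta=(L\widetilde\omega)^{-1}\circ L\omega$, so $\Theta$ is $C^2$. Its derivative is invertible because that of $\omega$ has rank two. In particular, $\Theta$ takes interior points to interior points.

*Step 3: matching the times and lengths.* Let $z$ be an interior point, and let $u$ be a peak at $z$ with

$$\langle u,\omega(z+\zeta)\rangle=-\zeta^\top Q\zeta+o(|\zeta|^2).$$

Since $F(0,s)=0$,

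$$h_F(u+r^2w_0)=\int_{\mathcal I}\max_x\ \lambda(x,s)\{r^2+\langle u,\omega(x,s)\rangle\}_+\,ds.$$

Only points within $O(r)$ of $z$ contribute. Substituting $(x,s)=z+r\zeta$ and using uniform convergence on bounded sets gives

$$\lim_{r\downarrow0}\frac{h_F(u+r^2w_0)}{r^3}=\lambda(z)\int\max_{\zeta_1}(1-\zeta^\top Q\zeta)_+\,d\zeta_2=\frac43\lambda(z)\sqrt{(Q^{-1})_{22}}.$$

By Step 2, the same calculation applies to $\widetilde F$ at $\Theta(z)$. Its matrix $\widetilde Q$ satisfies $Q=J^\top\widetilde QJ$, where $J$ is the derivative of $\Theta=(\Theta_1,\Theta_2)$. Equating the two limits gives

$$\lambda(z)^2(Q^{-1})_{22}=\widetilde\lambda(\Theta(z))^2\,\nabla\Theta_2^\top Q^{-1}\nabla\Theta_2. \tag{S.1}$$

By the linear independence in Condition 3, we can perturb the Hessian of $\langle u,g\rangle$ at $z$ in any direction while keeping its value and gradient zero. By Lemma 1, small perturbations remain peaks. So (S.1) holds for an open set of symmetric matrices $Q^{-1}$, and therefore

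$$\widetilde\lambda(\Theta(z))\nabla\Theta_2(z)=\pm\lambda(z)(0,1)^\top.$$

It follows that $\Theta(x,s)=(\psi(x,s),\tau(s))$, with $\psi_x\ne0$ and $\tau'\ne0$. By continuity, on all of $D$,

$$F(x,s)=|\tau'(s)|\,\widetilde F(\psi(x,s),\tau(s)). \tag{S.2}$$

*Step 4: $\Theta$ is onto.* Putting $x=0$ in (S.2) gives $\psi(0,s)=0$. Hence $\psi_x>0$, and $\tau$ is one-to-one because $\Theta$ is. By (S.2), $h_s\le|\tau'(s)|\widetilde h_{\tau(s)}$, so

$$h_F\le\int_{\tau(\mathcal I)}\widetilde h_v\,dv\le h_{\widetilde F}=h_F.$$

Equality holds throughout. Since $\widetilde h_v(w_0)>0$ for all $v$, the closed set $\tau(\mathcal I)$ is all of $\widetilde{\mathcal I}$. Thus $\tau$ is a homeomorphism and $\widetilde p=p$. Moreover, $h_s=|\tau'(s)|\widetilde h_{\tau(s)}$ for every $s$.

Suppose that $\psi(1,s)<1$ for some $s$. Let $u$ be a peak at $(1,s)$, and choose $w$ with $\langle w,\omega\rangle=0$ and $\langle w,\omega_x\rangle=1$ at that point. For small $\eta>0$, we have $\langle u+\eta w,\omega(\cdot,s)\rangle\le0$ on $[0,1]$, so $h_s(u+\eta w)=0$. But $\langle u+\eta w,\widetilde\omega(\cdot,\tau(s))\rangle$ vanishes at $\psi(1,s)$ with a positive derivative. So $\widetilde h_{\tau(s)}(u+\eta w)>0$, a contradiction. Hence $\Theta$ is onto, and it is the required relabelling. ∎

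### S3. Proofs of Theorem 2(b), Theorem 2(c) and Corollary 1

*Theorem 2(b).* Condition 2 is open because embeddings of a compact manifold are stable under $C^1$ perturbations. Linear independence is also an open condition.

Let $u$ be a peak at $z$. For a nearby slope $\widetilde g$ and a nearby point $z'$, project $u$ onto the orthogonal complement of $\widetilde g(z'),\widetilde g_x(z'),\widetilde g_s(z')$. The projection is close to $u$, and by Lemma 1 it is a peak for $\widetilde g$ at $z'$. Compactness of $D$ now shows that $\mathcal G$ is open.

For linearly independent $\varphi_1,\ldots,\varphi_6\in\mathcal H$, let

$$F^\circ(x,s)=x\left(\varphi_1+x\varphi_2+s\varphi_3+x^2\varphi_4+xs\varphi_5+s^2\varphi_6\right).$$

The functions $\langle u,g\rangle$ are then all the quadratic polynomials, including $z'\mapsto-|z'-z|^2$. So Condition 3 holds. The first three coordinates of the slope are $(1,x,s)$ on an unreflected interval and $-(1,2-x,s)$ on a reflected one. So Condition 2 holds as well, and $F^\circ\in\mathcal G$.

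If $L$ is a bounded linear operator and $LF\in\mathcal G$, then $F\in\mathcal G$, directly from the definitions. Given $F\in\mathcal S$, choose a finite-rank orthogonal projection $P$ with $PF$ close to $F$. This is possible because the derivatives of $F$ have compact ranges. Take the $\varphi_k$ orthogonal to the range of $P$. Applying $L=\eta^{-1}(I-P)$ shows that $PF+\eta F^\circ\in\mathcal G$ for every $\eta>0$. So $\mathcal G$ is dense.

*Theorem 2(c).* The truncated DISC is the projection of $F$ onto the span of $\phi_1,\ldots,\phi_K$. By Section S1 and the compactness just used, it converges to $F$ in $\mathcal S$. The claim follows because $\mathcal G$ is open.

*Corollary 1.* Both surfaces have the form $F^\circ$, so they differ by a relabelling. After reflections, (S.2) holds with $\psi(1,s)=1$ and $\tau$ increasing. The coefficients of $\widetilde F$ are linearly independent. Hence $\tau'\psi^i\tau^j$ is a polynomial of degree at most three, divisible by $x$, whenever $i\ge1$ and $i+j\le3$.

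At $x=1$, this says that $\tau'$ and $\tau'\tau^2$ are polynomials of degree at most two, so $\tau(s)=s$. Then $\psi$ and $\psi^3$ have degree at most three, so $\psi=x$. ∎

### S4. Proof of Theorem 3(a)

Equivalence and relabelling are preserved by linear isomorphisms, so we work in $\mathbb R^K$. Let $\Gamma(y)=(y,y^2,y^3,0,\ldots,0)$ and

$$F^*(x,s)=\Gamma(x+s/10)-\Gamma(s/10).$$

For $K=3$, this is the surface in the theorem, written in the basis $3t^2,-3t,1$. Let $F$ and $\widetilde F$ be equivalent, analytic and close to $F^*$.

If $A$ is the first coordinate of $F$, relabel by $\psi=A(x,s)/A(1,s)$ and $\tau=\int_0^sA(1,v)\,dv$. Do the same for $\widetilde F$. Both surfaces remain analytic and $C^3$-close to $F^*$, and both now have first coordinate $x$. They have the same time interval $[0,\ell]$, because $\ell=h_F(e_1)+h_F(-e_1)$, where $e_j$ is the $j$th coordinate vector. The length $\ell$ is close to one. We show that $F=\widetilde F$.

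*Step 1: three families of ties.* Let $u_1,u_2,u_3\in\mathbb R^3\times\{0\}$ be the coefficient vectors, without the constant terms, of

$$-y(y-\tfrac12)^2,\qquad(y-1)(y-\tfrac12)^2,\qquad y(y-1).$$

Each function $\langle u_i,F^*(\cdot,s)\rangle$ has exactly two local maximizers $x^-<x^+$. For $i=1,2,3$, these pairs are $(0,\frac12-\frac s{10})$, $(\frac12-\frac s{10},1)$ and $(0,1)$. All critical points are nondegenerate, and none is an endpoint. The same configuration therefore holds for $F$ and $\widetilde F$ when $u$ lies in a small ball $B_i$ about $u_i$, and $x^\pm$ are analytic in $(u,s)$. Put

$$m(u,s)=\langle u,F(x^+,s)-F(x^-,s)\rangle,\qquad W(u)=\int_0^\ell\{-m(u,s)\}_+\,ds,$$

and define $\widetilde m$ and $\widetilde W$ likewise.

For $F^*$, direct calculation gives $m(u_i,0)=0$ and $\partial_sm(u_i,s)>0$ on $[0,\ell]$. So we may assume that $\partial_sm$ and $\partial_s\widetilde m$ are positive for $u\in B_i$. By stationarity of interior maximizers,

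$$\nabla_um=F(x^+,s)-F(x^-,s)\ne0.$$

On $B_i$, the function $h_F-W=\int\langle u,F(x^+,s)\rangle\,ds$ is analytic. By equivalence, so is $W-\widetilde W$. If the surfaces are close enough to $F^*$, then $m(\cdot,0)$ and $\widetilde m(\cdot,0)$ are both positive on some open subset of $B_i$. There $W=\widetilde W=0$. Hence

$$W=\widetilde W\quad\text{on }B_i. \tag{S.3}$$

Now $W(u)>0$ exactly when $m(u,0)<0$. So $m(\cdot,0)$ and $\widetilde m(\cdot,0)$ have the same zero set $M_i$, a nonempty hypersurface in $B_i$, and their gradients are parallel along it.

We also use the following consequence of (S.3).

> (∗) Let $u_*\in M_i$ and $s_0>0$. There is no sequence $u\to u_*$ with $m(u,0)<0$ along which $\widetilde m(u,s)-m(u,s)$ has one strict sign for all $0<s\le s_0$.

Indeed, for $u$ near $u_*$, both integrands vanish for $s\ge s_0$. Since $W(u)>0$, a strict sign would give $W(u)\ne\widetilde W(u)$.

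*Step 2: the initial curve, for $K=3$.* Parallel gradients on $M_3$ give $F(1,0)=\widetilde F(1,0)$, since both vectors have first coordinate one.

Let $x$ lie in a small interval $J$ about $1/2$. Let $u_1(x)$ be the projection of $u_1$ onto the line orthogonal to $\widetilde F(x,0)$ and $\widetilde F_x(x,0)$. Let $u_2(x)$ be the projection of $u_2$ onto the line orthogonal to $\widetilde F(1,0)-\widetilde F(x,0)$ and $\widetilde F_x(x,0)$. Then $u_i(x)\in M_i$, and $x$ is the corresponding interior maximizer for $\widetilde F$. Parallel gradients give

$$\widetilde F(x,0)=\alpha F(x',0),\qquad F(1,0)-\widetilde F(x,0)=\beta\{F(1,0)-F(x'',0)\},$$

with $\alpha,\beta\ne0$ and $x',x''\in(0,1)$. Thus

$$\alpha F(x',0)-\beta F(x'',0)+(\beta-1)F(1,0)=0.$$

The values of $F(\cdot,0)$ at three distinct nonzero points $y_1,y_2,y_3$ are linearly independent. To see this, take the divided differences on $\{0,y_1\}$, $\{0,y_1,y_2\}$ and $\{0,y_1,y_2,y_3\}$. Their determinant is one for $\Gamma$, and is uniformly close to one for curves $C^3$-close to $\Gamma$.

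It follows that $x'=x''$ and $\alpha=\beta=1$. The first coordinates give $x'=x$. So $\widetilde F(\cdot,0)=F(\cdot,0)$ on $J$, and hence everywhere.

*Step 3: all later curves, for $K=3$.* Suppose that $F\ne\widetilde F$. Then

$$\widetilde F-F=s^kV(x)+O(s^{k+1}),\qquad k\ge1,$$

where $V\not\equiv0$ is analytic, $V(0)=0$, and the first coordinate of $V$ is zero. The difference of two local maximum values lies between the differences of the functions at their two maximizers. Therefore, locally uniformly in $u$ as $s\downarrow0$,

$$\widetilde m-m=s^k\{c(u)+o(1)\},\qquad c(u)=\langle u,V(x^+(u,0))-V(x^-(u,0))\rangle.$$

By (∗), $c=0$ on each $M_i$. The set $M_3$ is open in the plane orthogonal to $F(1,0)$. So $V(1)$ is parallel to $F(1,0)$, and the first coordinates give $V(1)=0$.

Next, for $x\in J$, the vector $V(x)$ is orthogonal to the independent vectors $u_1(x)$ and $u_2(x)$. It is therefore parallel to $F_x(x,0)$, whose first coordinate is one. Thus $V=0$ on $J$, a contradiction.

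*Step 4: $K>3$.* Steps 1 to 3, applied to the first three coordinates, show that these coordinates agree. Suppose that the $j$th coordinates differ, where $j>3$. Their difference is $s^kV(x)+O(s^{k+1})$, with $k\ge0$ and $V(x_0)\ne0$ for some $x_0\in J$.

Take $u=u'+\eta e_j$ tending to $u_1(x_0)$, with $u'\in\mathbb R^3\times\{0\}$, $\eta>0$ and $m(u,0)<0$. The function $\langle u,\widetilde F-F\rangle$ has one strict sign for $x$ near $x_0$ and $0<s\le s_0$, where $s_0$ is fixed and small. The same is then true of $\widetilde m-m$, contradicting (∗). ∎

### S5. Proof of Theorem 3(b)

*Step 1: a polynomial that vanishes at all ties.* In the given open set, choose a polynomial surface $F=(A,B)$ such that:

- as a polynomial in $x$, $B$ has a constant leading coefficient and degree $d>\max(2,\deg_xA)$;
- $A_x(\cdot,0)\not\equiv0$;
- the vectors $F(1,s)$ do not all lie on one line through the origin.

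Let $c_1,\ldots,c_{d+1}$ be the values of $qA(\cdot,s)+B(\cdot,s)$ at its $d-1$ complex critical points and at $0$ and $1$. By symmetry in the critical points, $\Delta(q,s)=\prod_{i\ne j}(c_i-c_j)$ is a polynomial.

We may assume $\Delta\not\equiv0$. Indeed, if $B$ is replaced by $B+\theta x$, then $\Delta(0,0)$ is a polynomial in $\theta$. For large $\theta$, the critical values are asymptotically distinct nonzero multiples of $\theta^{d/(d-1)}$, while the endpoint values are $0$ and $\theta+O(1)$. So this polynomial is nonzero, and a suitable small $\theta$ works.

Uniformly in $s\in[0,1]$, the $c_i$ grow at most polynomially in $|q|$. Hence, for some integer $M>\deg_q\Delta$,

$$|\Delta(q,s)|\le C(1+|q|)^M\delta(q,s),\qquad\delta=\min_{i\ne j}|c_i-c_j|.$$

Let $\kappa=A_xB_{xx}-B_xA_{xx}$. Since $A_x$ and $B_x$ have different degrees, $\kappa(\cdot,0)\not\equiv0$. Define the nonzero polynomial

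$$\Pi(x,s)=s(1-s)\,\kappa\,A_x^M\,\Delta(-B_x/A_x,s).$$

It is divisible by $A_x$. It vanishes at $x=0$ and $x=1$, because a critical endpoint makes two of the $c_i$ equal. At a critical point of $qA+B$ in $[0,1]$, the quantity $|A_x|(1+|q|)=|A_x|+|B_x|$ is bounded. At such a point, therefore,

$$\Pi=s(1-s)\kappa A_x^M\Delta(q,s),\qquad|\Pi|\le C\delta(q,s). \tag{S.4}$$

*Step 2: the deformation.* Where $A_x\kappa\ne0$, the functions $q=-B_x/A_x$ and $s$ are local coordinates, because $q_x=-\kappa/A_x^2$. Taking derivatives in these coordinates, set

$$\Psi=\Pi^n,\qquad\chi=\partial_s\Psi,\qquad V=(\chi_q,\ \chi-q\chi_q),\qquad\beta=q_x\chi_{qq}/A_x.$$

Then

$$\langle(q,1),V\rangle=\chi,\qquad V_x=\beta F_x,\qquad\det(F_x,V)=A_x\chi.$$

The differentiations introduce only powers of $A_x$ and $\kappa$ as denominators. So for large $n$, the functions $\chi$, $V$ and $\beta$ are polynomials in $(x,s)$ divisible by $\Pi$. Let $F^\eta=F+\eta V$ for small $\eta$.

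*Step 3: $F^\eta$ is equivalent to $F$.* Fix $u=\pm(q,1)$ with $\Delta(q,\cdot)\not\equiv0$; this excludes only finitely many $q$. Since $F^\eta_x=(1+\eta\beta)F_x$, the functions $\langle u,F^\eta(\cdot,s)\rangle$ and $\langle u,F(\cdot,s)\rangle$ have the same critical points. Their endpoint values agree. By (S.4), their critical values differ by at most $C|\eta|\delta(q,s)$. So for all $|\eta|$ below a bound that does not depend on $q$ or $s$, they have the same maximizer whenever $\Delta(q,s)\ne0$.

Between consecutive zeros of $s(1-s)\Delta(q,s)$, this maximizer is either a fixed endpoint or a smooth branch $x(s)$ of critical points. In the first case the maximum is unchanged. In the second it changes by $\pm\eta\,\frac{d}{ds}\Psi(x(s),s)$; this also holds where $\Pi=0$, since both quantities vanish there. By (S.4), $\Psi(x(s),s)$ tends to zero at both ends of the interval, so the change integrates to zero. Homogeneity and continuity now give $h_{F^\eta}=h_F$.

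*Step 4: some $F^\eta$ is not a relabelling of $F$.* We have $\chi\not\equiv0$, because $\Psi$ is nonzero and vanishes at $s=0$. Fix $s$ with $(A_x\chi)(\cdot,s)\not\equiv0$ and $F(1,s)\ne0$. Since $\det(F_x,V)=A_x\chi$, the curves $F^\eta(\cdot,s)$ cover an open subset of the plane as $\eta$ varies.

If $F^\eta$ and $F$ differ by a relabelling, then (2.2) at $x=1$ gives

$$F(1,s)=\pm|\tau'(s)|F(1,\tau(s)).$$

This leaves finitely many possibilities for $\tau(s)$, $|\tau'(s)|$ and $\psi(0,s)$, and hence for the image of $F^\eta(\cdot,s)$. Finitely many polynomial curves cannot cover an open set. ∎

### S6. Proof of Theorem 5

(a) For integers $k\ge0$ and $l\ge1$, consider the surfaces for which $\sup_D|\langle u,g\rangle-s^k|<1/l$ for some $u$. They form an open set. This set is dense by the argument of Section S3, with $xs^k\varphi_1$ in place of $F^\circ$. By Baire's theorem, the intersection of these sets with $\mathcal G$ is a dense $G_\delta$ set. For $F$ in this intersection, $R_F\xi$ determines every moment $\int\xi(s)s^k\,ds$, and hence determines $\xi$.

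Now let $g=\exp(xt+se^{t^2})$. Suppose that a continuous functional $\Lambda$ on $C^3(D)$ annihilates every $\langle u,g\rangle$. The function $E(\alpha,\beta)=\Lambda(e^{\alpha x+\beta s})$ is entire and of exponential type. It satisfies $E(t,e^{t^2})=0$ on $[a,b]$, and hence on $\mathbb C$.

For $\beta\ne0$, the equation $e^{t^2}=\beta$ has on the order of $r^2$ roots in $|t|\le r$. By Jensen's formula, a nonzero entire function of exponential type has only $O(r)$ zeros there. So $E\equiv0$. Then $\Lambda$ annihilates all polynomials, and $\Lambda=0$.

The functions $\langle u,g\rangle$ are therefore dense in $C^3(D)$. In particular, they approximate each $s^k$, and some linear image $LF$ is close enough to $F^\circ$ to lie in $\mathcal G$. Thus $F\in\mathcal G_1$.

(b) The distribution of (2.1) is jointly continuous in $(\mu,F,\nu)$ and the distribution of $X$. Almost surely, $\widehat P$ and $\widehat Q$ converge weakly to the true distributions. So every limit point $(\widetilde\mu,\widetilde F,\widetilde\nu)\in\mathcal M$ of the estimates gives the true distribution of $Y$ with the true predictor $X$.

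By Theorems 1 and 2, there is a relabelling $T$ for which $\widetilde\mu+R_{\widetilde F}T$ and $\mu+R_F$ differ by a constant. Their ranges have the same bounded closure, by Theorem 1(a), so this constant is zero. It follows that $R_FT^{-1}X$ and $R_FX$ have the same distribution.

A continuous injection between Polish spaces has a Borel inverse on its range. Hence $T^{-1}X$ and $X$ have the same distribution, and $T\in\mathcal T$. Uniform convergence of surfaces implies uniform convergence of the operators $R_F$, so compactness of $\mathcal M$ completes the proof.

(c) Let $T\in\mathcal T$. The processes $TX$ and $X$ have continuous paths, so they have the same finite-dimensional distributions. The monotone map $\psi(\cdot,s)$ thus preserves the uniform distribution, and equals $x$ or $1-x$. By continuity, the choice is constant on each interval.

For $s$ and $s'$ in the same interval, the correlation function then takes the same value at $|s-s'|$ and $|\tau(s)-\tau(s')|$. So $\tau$ is an isometry on each interval. There are at most $p!$ permutations of the intervals and four choices on each. ∎
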